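# The Price of Robustness in Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single normal regression, a five percent loss of efficiency buys protection against outliers, and the same tuning constants are commonly used for mixtures. We determine what this protection costs in a mixture of $m$ normal regressions with a common variance. For overlapping components with collinear coefficient vectors, and a design that is bounded in their direction, we find the exact exponential rate in $m$ of the local asymptotic minimax risk under contamination. In units of the asymptotic standard deviation of the maximum likelihood estimate, the least gross-error sensitivity is $2^{m+o(m)}$. Estimators that attain it have efficiency at most $4^{-m+o(m)}$, and estimators with efficiency bounded away from zero have sensitivity at least $e^{2m-o(m)}$. We also study rules that reject large residuals. As parallel components merge, their best efficiency for an intercept tends, for generic proportions, to a ratio of two random matrix gap probabilities. If no proportion is exponentially small, the least cutoff that keeps high efficiency for all designs and coefficients is $(2.949\ldots+o(1))\sqrt m$ error standard deviations.

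**Key words:** Asymptotic efficiency; Gross-error sensitivity; Mixture regression models; Outliers; Random matrices.

## 1 Introduction

A mixture of $m$ linear regressions describes a response $y$ whose dependence on $\mathbf x\in\mathbb R^p$ differs between latent groups. With normal errors and a common variance, the conditional density is

$$f_\theta(y\mid \mathbf x)=\sum_{j=1}^m\frac{\pi_j}{\sigma}\,\phi\Big(\frac{y-\mathbf x^T\beta_j}{\sigma}\Big),\tag{1.1}$$

where $\phi$ is the standard normal density. A few outliers can ruin the maximum likelihood estimate (MLE). For $m=1$ the remedy is cheap. Huber's (1964) location estimate with constant $1.345$ has efficiency $0.95$ and gross-error sensitivity $1.64$, while the least possible sensitivity is $1.25$. Bai, Yao, and Boyer (2012) put such criteria, with their usual constants, into the M step of the EM algorithm for (1.1). In simulations with two and three components they found little loss relative to the MLE. This raises the question of whether robustness is cheap for mixtures in general, and of how a robust mixture fit should be tuned.

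Many other robust fits are available. See Clarke and Heathcote (1994), Neykov, Filzmoser, Dimova, and Neytchev (2007), Cuesta-Albertos, Matrán, and Mayo-Iscar (2008), Yao, Wei, and Yu (2014), and Zhang and Hao (2026). The existing theory mainly concerns consistency, breakdown (Hennig, 2004; Gallegos and Ritter, 2009), and rates of convergence (Lecestre, 2023). Hampel, Ronchetti, Rousseeuw, and Stahel (1986) and Rieder (1994) characterize optimal influence functions in any smooth model, but only implicitly, so the size of the loss for mixtures does not follow from their work.

The closest result is that of Jung and Gao (2026). They showed that the Gaussian $L_1$ and $L_2$ norms of a polynomial can differ exponentially in its degree, and deduced the Hellinger risk of infinite normal mixtures under contamination, up to a constant in an exponent. The same mechanism operates here. We obtain exact exponents for the coefficients of finite mixtures, along the whole trade-off between variance and bias.

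In this article, we show that robustness is expensive when components overlap, because much of the information that separates them is carried by observations that look like outliers. There are four main results. In each, the sample size tends to infinity first.

1. For many overlapping components with collinear coefficients, we find the exact exponent of the minimax risk over all estimators (Theorem 2.1).
2. For merging lines through a common point, with $\sigma$ known and a covariate that has $2m-1$ moments, the cost stays bounded if and only if the covariate has $4m-2$ moments (Theorem 2.2).
3. For merging parallel components and generic proportions, we find the exact efficiency of the best rule that rejects large residuals (Theorem 2.3).
4. We find the sharp cutoff, as $m$ grows, above which rejection is almost free for all designs and coefficients, provided that no proportion is exponentially small (Theorem 2.4).

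Section 2 states these results and gives a one-step estimate that attains the last two. Section 3 reports numerical values for small $m$, and Section 4 discusses the scope of the theory. The Appendix contains the conditions and proofs.

## 2 Efficiency and Robustness in Mixture Regression Models

### 2.1 The existing criteria

The observations are independent and identically distributed, with $E\|\mathbf x\|^2<\infty$. The parameter $\theta$ consists of the positive proportions, the $\beta_j$, and $\sigma$ unless it is known. Let $S$ be the score. We consider only values of $\theta$ at which $I=E(SS^T)$ is nonsingular, and we fix the labels locally.

Our target is $\tau=\mathbf a^T\beta_1$. An *influence function* for $\tau$ is a square integrable $h(\mathbf x,y)$ with

$$E(h\mid\mathbf x)=0,\qquad E(hS)=\nabla\tau .$$

The first condition reflects that the design distribution is unknown. The variance of $h$ is $V(h)=Eh^2$, and its gross-error sensitivity is $\gamma(h)=\sup|h|$. The least variance is that of the MLE, $V_0=\nabla\tau^TI^{-1}\nabla\tau$, and the efficiency of $h$ is $V_0/V(h)$.

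To cover estimators without an influence function, we use shrinking neighborhoods (Rieder, 1994). Let the data come from $(1-r/\sqrt n)P_{\theta'}+(r/\sqrt n)P^*$, where $P^*$ is any distribution of $(\mathbf x,y)$. Define

$$R(r)=\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{\|\theta'-\theta\|\le M/\sqrt n}\ \sup_{P^*}\ nE\{\hat\tau-\tau(\theta')\}^2 .$$

The local asymptotic minimax theorem gives $R(0)=V_0$. For bounded $h$, the estimator $\tau(\theta)+n^{-1}\sum_i h(\mathbf x_i,y_i)$ shows that

$$R(r)\le V(h)+r^2\gamma(h)^2.\tag{2.1}$$

Thus $R(r)/V_0$ is the unavoidable cost of about $r\sqrt n$ outliers.

### 2.2 The optimal trade-off

We first let $m$ grow, with $\beta_j=\beta+\sigma\nu_j\mathbf v$. Condition A1 in the Appendix requires $\mathbf v^T\mathbf x$ to be bounded and the design to be nondegenerate near the extremes of $|\mathbf v^T\mathbf x|$. It covers parallel hyperplanes under any nonsingular design, and lines through a common point when the covariate is bounded and has a density. Condition A2 requires the $\nu_j$ to be $o(\sqrt m)$ and not exponentially close to each other. Define

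$$J(s)=\min_{a>0}\Big\{a-1-\log a+\frac2\pi\int_0^\pi(a\cos^2t-s)_+\,dt\Big\}.$$

Then $J(s)=\log2-2s$ for $s\le0$, $J(s)>0$ for $s<1$, and $J(s)=0$ for $s\ge1$.

**Theorem 2.1.** *Assume A1 and A2, with arbitrary proportions and with $\sigma$ known or unknown. For each fixed real $s$ and $r=e^{-2ms}$,*

$$\lim_{m\to\infty}\frac1{2m}\log\frac{R(r)}{V_0}=J(s).$$

*The same limit holds with $\inf_h\{V(h)+r^2\gamma(h)^2\}$ in place of $R(r)$.*

So for any $s<1$, about $e^{-2ms}\sqrt n$ outliers already inflate the maximum risk of every estimator by an exponential factor.

**Corollary 2.1.** *Under the same conditions:*

*a) $\inf_h\gamma(h)=2^{m+o(m)}\sqrt{V_0}$.*

*b) If $\gamma(h)\le2^{m+o(m)}\sqrt{V_0}$, then $h$ has efficiency at most $4^{-m+o(m)}$.*

*c) If $h$ has efficiency $e^{-o(m)}$, then $\gamma(h)\ge e^{2m-o(m)}\sqrt{V_0}$. This bound is attained.*

An estimator with 95% efficiency therefore has a sensitivity at least $(e^2/2)^{m-o(m)}$ times the least possible one. For a single location, the corresponding factor is $1.31$.

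High leverage points can make the cost unbounded even when $m=2$.

**Theorem 2.2.** *Fix $m\ge2$, the proportions, distinct $\nu_1,\dots,\nu_m$, and $r>0$, and let $\sigma$ be known. Let $\mathbf x=(1,X)^T$, where $E|X|^{2m-1}<\infty$ and $X$ is nondegenerate on $\{X\neq0\}$. Let $\beta_j=\beta+\sigma\delta\nu_j(0,1)^T$, and let $\tau$ be the first slope. As $\delta\to0$, the ratio $R(r)/V_0$ stays bounded if $EX^{4m-2}<\infty$, and tends to infinity otherwise.*

For example, two lines with a $t_5$ covariate have an unbounded cost.

### 2.3 Estimation with rejection of outliers

A common way to robustify a fit is to discard the points that are far from every component. For a cutoff $c>0$, let $A_\theta(\mathbf x)=\{y:\min_j|y-\mathbf x^T\beta_j|\le c\sigma\}$. A *rejection rule* is an influence function that vanishes outside this set. Put

$$\Psi_\theta=1\{y\in A_\theta(\mathbf x)\}\,\big[S-E\{S\mid\mathbf x,\ y\in A_\theta(\mathbf x)\}\big],\qquad I_c=E(\Psi_\theta\Psi_\theta^T).$$

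This is the score of the truncated likelihood. Cuesta-Albertos et al. (2008) used likelihoods of this kind for normal mixtures.

**Algorithm 1.** Start from a $\sqrt n$-consistent estimate $\tilde\theta$, rounded to a grid of mesh $n^{-1/2}$.

*Rejection step:* Discard the observations with $y_i\notin A_{\tilde\theta}(\mathbf x_i)$, and compute $\Psi_i=\Psi_{\tilde\theta}(\mathbf x_i,y_i)$ for the others.

*Update step:* Set $\hat\theta=\tilde\theta+(\sum_i\Psi_i\Psi_i^T)^{-1}\sum_i\Psi_i$.

**Proposition 2.1.** *Every rejection rule has $V(h)\ge\nabla\tau^TI_c^{-1}\nabla\tau$. Under (1.1), Algorithm 1 has influence function $I_c^{-1}\Psi_\theta$ and attains this bound.*

Let $G_N(c)$ be the probability that all eigenvalues of an $N\times N$ Gaussian unitary matrix lie in $[-c,c]$. These eigenvalues have density proportional to $\prod_{i<l}(y_l-y_i)^2\prod_i\phi(y_i)$.

**Theorem 2.3.** *Let the first covariate be the constant 1 and the others be centered. Fix $m$, the proportions, and distinct $\nu_j$. Let $\beta_j=\beta+\sigma\delta\nu_j\mathbf e_1$, and let $\tau$ be the first intercept. As $\delta\to0$, the efficiency of the best rejection rule tends to*

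$$\frac{G_{k+1}(c)}{G_k(c)}=\frac1{k!}\ \min_{q\text{ monic of degree }k}\ \int_{-c}^cq^2\phi\,dy.\tag{2.2}$$

*Here $k=2m-1$ if $\sigma$ is known, and $k=2m$ if $\sigma$ is unknown and A3 holds.*

Condition A3 excludes one hyperplane of proportions. For fixed $c$, the limit (2.2) is at most $c^{2k}/k!$, so no fixed cutoff can serve for all $m$.

We now find the cutoff that does. The lowest efficiency of Algorithm 1 over all linear functions of $\theta$ is

$$e_c(\theta)=\min_{\mathbf b\ne0}\ \mathbf b^TI_c\mathbf b/\mathbf b^TI\mathbf b .$$

Let $q_0,q_1,\dots$ be the orthonormal polynomials for the weight $w(y)=\phi(y)^2/\phi(y_+)$, and put $\eta_N(c)=\sum_{l<N}\int_c^\infty q_l^2w\,dy$. Let $z_0=4.4934\ldots$ be the least positive root of $\tan z=z$, and put

$$\kappa=\sqrt{\frac{8\pi}{z_0}}\ \frac{1+\sqrt{1+z_0^2}}{z_0}=2.949\ldots$$

**Theorem 2.4.** *Let $\sigma$ be known or unknown.*

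*a) For every $m$, $p$, $c$, design and $\theta$, we have $e_c(\theta)\ge1-8m\,\eta_{2m+1}(c)/\min_j\pi_j$.*

*For each $\varepsilon\in(0,\kappa)$ there is $c_1>0$ such that the following hold for large $m$.*

*b) If $c\ge(\kappa+\varepsilon)\sqrt m$ and $\min_j\pi_j\ge e^{-o(m)}$, then $e_c(\theta)\ge1-e^{-c_1m}$ for every design and all coefficients.*

*c) If $c\le(\kappa-\varepsilon)\sqrt m$, then for every nonsingular design with an intercept there is a $\theta$ with equal proportions and $e_c(\theta)\le e^{-c_1m}$.*

Parts a) and b) need no separation between the components and do not depend on $p$.

The bisquare estimate of Bai et al. (2012) is not a rejection rule, since remote points still enter its proportions. Let $r_j$ be the standardized residuals and $p_j$ the classification probabilities. Its estimating functions are $p_j\mathbf x\psi(r_j)$, $p_j-\pi_j$, and the centered version of $\sum_jp_j\rho(r_j)$, where $\psi$ vanishes and $\rho$ is constant outside some interval $[-c,c]$. Its lowest efficiency is the least squared multiple correlation between a score $\mathbf b^TS$ and these functions.

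**Proposition 2.2.** *For $m\ge2$, the parallel components of Theorem 2.3, and all sufficiently small $\delta$, the lowest efficiency of the bisquare estimate is at most $(C/m)^m$, where $C$ depends only on $c$.*

## 3 Numerical Illustration

The limit (2.2) can be evaluated without simulation. The even moments $M_j=\int_{-c}^cy^j\phi\,dy$ satisfy $M_j=(j-1)M_{j-2}-2c^{j-1}\phi(c)$, and Gram–Schmidt orthogonalization gives the minimum. Table 1 reports the values.

**Table 1:** Limiting efficiency (2.2) of the best rejection rule.

| $c$ | $m=1$ | $m=2$, $\sigma$ known | $m=2$, $\sigma$ unknown | $m=3$, $\sigma$ known | $m=3$, $\sigma$ unknown |
|---|---|---|---|---|---|
| 2.5 | 0.900 | 0.365 | 0.149 | 0.048 | 0.013 |
| 3 | 0.971 | 0.642 | 0.376 | 0.175 | 0.067 |
| 4 | 0.999 | 0.956 | 0.860 | 0.687 | 0.471 |
| 4.685 | 1.000 | 0.995 | 0.977 | 0.925 | 0.814 |

The effect is already large for small $m$. The three sigma rule discards less than 0.3% of clean data and costs 3% of the efficiency in a single regression. With $\sigma$ unknown, it costs 62% for two merging components and 93% for three.

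## 4 Discussion

Tuning constants calibrated on one regression carry no uniform efficiency guarantee for a mixture. Theorem 2.1 shows that no choice of estimator removes the cost, and Theorem 2.4 shows how the cutoff must grow if efficiency is the priority.

The negative results concern overlapping components, where even the MLE needs large samples. They do not contradict good performance for well separated components. Theorem 2.1 is restricted to collinear coefficients, and the exponent for other configurations remains open. Theorem 2.2 assumes that $\sigma$ is known. Algorithm 1 needs a consistent start, and it does not bound the influence of leverage points with small residuals. We have not treated unequal variances, breakdown points, or the choice among multiple roots.

## Appendix

**Technical Conditions:**

**A1** The design and the vectors $\mathbf a,\mathbf v$ do not depend on $m$. We have $\mathbf a^T\mathbf v\ne0$ and $\operatorname{ess\,sup}|\mathbf v^T\mathbf x|=1$, and $E[\mathbf x\mathbf x^T1\{|\mathbf v^T\mathbf x|>1-\varepsilon\}]$ is nonsingular for every $\varepsilon>0$.

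**A2** $\beta_j=\beta+\sigma\nu_j\mathbf v$, with $\max_j|\nu_j|=o(\sqrt m)$ and $\min_{j\ne l}|\nu_j-\nu_l|\ge e^{-o(m)}$.

**A3** $m\ge2$ and $\sum_{l>1}(\pi_lD_l-2\pi_1D_1)/(\nu_l-\nu_1)\ne0$, where $D_l=\prod_{j\ne l}(\nu_l-\nu_j)^2$.

For distinct means $\mu_l$, write $\phi_l=\phi(y-\mu_l)$ and $f=\sum_l\pi_l\phi_l$. Dots denote derivatives in $\mu_l$. Let $U$ be the space of functions

$$u=\sum_l(\alpha_l\phi_l+\alpha_l'\dot\phi_l)+\alpha''\sum_l\pi_l\ddot\phi_l,$$

and let $U_0$ be its subspace with $\alpha''=0$. The directional derivatives of $f$ in the proportions, means and scale are the $u\in U$ with $\int u=0$. For known scale, $U_0$ replaces $U$. Such a direction changes $\mu_1$ at the rate $\alpha_1'/\pi_1$.

We use three published results.

**(F1)** (Harish-Chandra, 1957; Itzykson and Zuber, 1980.) For $\lambda,\mathbf y\in\mathbb R^N$, let $\mathcal H_N(\lambda;\mathbf y)=E\exp(\sum_{i,l}\lambda_ly_i|O_{il}|^2)$, where $O$ is a Haar unitary matrix. Let $e_l(y)$ be the divided difference of $\mu\mapsto e^{\mu y}$ at $\lambda_1,\dots,\lambda_l$, with repetitions allowed. With $\Delta(\mathbf y)=\prod_{i<l}(y_l-y_i)$,

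$$\det[e_l(y_i)]=\Delta(\mathbf y)\,\mathcal H_N(\lambda;\mathbf y)\Big/\prod_{l<N}l!.$$

**(F2)** (Saff and Totik, 1997, Sections III.2, III.3, III.6 and IV.1.) Let $W(t)-t^2/4$ be convex and nonnegative, and let $\Sigma$ be $\mathbb R$ or a closed half-line. Among the intervals $[t_0-\rho,t_0+\rho]\subset\Sigma$, the functional

$$F=\log(\rho/2)-\frac1\pi\int_0^\pi W(t_0+\rho\cos\varphi)\,d\varphi$$

has a unique maximizer $K_\Sigma$, with value $F_\Sigma$. For polynomials $q$ of degree at most $k$, the supremum of $|q|e^{-kW}$ over $\Sigma$ is attained on $K_\Sigma$. The share of $\int_\Sigma q^2e^{-2kW}$ outside a fixed neighborhood of $K_\Sigma$ is exponentially small in $k$, uniformly in $q$. For monic $q$ of degree $k$, the least supremum norm and the least $L_2$ norm of $qe^{-kW}$ on $\Sigma$ are both $\exp\{kF_\Sigma+o(k)\}$.

By Chebyshev's alternation theorem, the minimizer of the supremum norm has $k+1$ alternation points in $K_\Sigma$, and hence $k$ simple zeros there.

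**(F3)** (The FKG inequality; Karlin and Rinott, 1980.) Suppose that a density $g$ on $\mathbb R^N$ satisfies $g(\mathbf y\vee\mathbf y')g(\mathbf y\wedge\mathbf y')\ge g(\mathbf y)g(\mathbf y')$. Then any two coordinatewise nonincreasing square integrable functions have nonnegative covariance under $g$.

Divided differences are a standard tool for merging components (Wu and Yang, 2020). Comparing exponential sums with polynomials is also a classical idea (Borwein and Erdélyi, 1995). The lemmas below give the weighted comparisons that we need.

**Lemma A.1.** *Let $(\lambda,\mu)\in[-B,B]^{k+1}$ and $\mathbf y\in\mathbb R^{k+1}$, and let $\mathbf y^{(i)}$ be $\mathbf y$ with one entry deleted. Then*

$$|\log\mathcal H_{k+1}(\lambda,\mu;\mathbf y)-\log\mathcal H_k(\lambda;\mathbf y^{(i)})|\le3B\|\mathbf y\|_\infty .$$

**Proof:** The matrix $(|O_{il}|^2)$ is doubly stochastic. Hence $\log\mathcal H$ is $\|\mathbf y\|_\infty$-Lipschitz in each $\lambda_l$ and $B$-Lipschitz in each $y_i$. In particular, replacing $\mu$ by $0$ costs at most $B\|\mathbf y\|_\infty$.

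By continuity and symmetry, take $y_0<\dots<y_k$ and the $\lambda_l$ distinct and nonzero. Subtracting consecutive rows in $\det[1,e^{\lambda_ly_i}]$ and applying (F1) gives

$$\mathcal H_{k+1}(\lambda,0;\mathbf y)=\frac{k!}{\Delta(\mathbf y)}\int_{\prod_l[y_{l-1},y_l]}\Delta(\mathbf z)\,\mathcal H_k(\lambda;\mathbf z)\,d\mathbf z .$$

Letting $\lambda\to0$ shows that the right side is an average of $\mathcal H_k(\lambda;\mathbf z)$ over the box. This box contains $\mathbf y^{(i)}$ and has $\ell_1$ diameter at most $2\|\mathbf y\|_\infty$. ∎

Now let $k=2m-1$, fix $s\in(-\infty,\infty]$, and put $Q(y)=\max(y^2/4,\ y^2/2-ks)$. Let $T$ be the monic polynomial of degree $k$ that minimizes $t_k=\sup|T|e^{-Q}$. Apply (F2) to $W(t)=t^2/4+(t^2/4-s)_+$, with $y=\sqrt k\,t$. Symmetry gives $t_0=0$, and the substitution $\rho=2\sqrt a$ gives

$$t_k=(k/e)^{k/2}\exp\{-kJ(s)/2+o(k)\},\qquad J(\infty)=0.\tag{A.1}$$

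The zeros and alternation points of $T$ lie in $[-C\sqrt k,C\sqrt k]$. In the next lemma and the proof of Theorem 2.1, $C$ depends only on $s$.

**Lemma A.2.** *Let the $\mu_l$ lie in $[-B,B]$, with least gap $d>0$. Put*

$$D=\prod_{l>1}(\mu_1-\mu_l)^2,\qquad\Gamma=\frac{k!}{Dt_k},\qquad\Lambda=e^{C(B+1)(B+\sqrt k)} .$$

*a) There is $u\in U_0$ with $\alpha_1'=1$ and $|u(y)|\le\Lambda(\Gamma t_k)^{-1}|T(y)|\phi(y)e^{3B|y|}$.*

*b) There is $h$, supported in $|y|\le C\sqrt k$, with $|h|\phi\le(1+1/d)\Lambda\Gamma e^{-Q}$, such that $\bar h(\mu)=\int h(y)\phi(y-\mu)\,dy$ satisfies*

$$\bar h(\mu_l)=0,\qquad\bar h'(\mu_l)=1\{l=1\},\qquad\sum_l\pi_l\bar h''(\mu_l)=0.\tag{A.2}$$

*If the last equation is not required, the factor $1+1/d$ can be dropped.*

**Proof:** Let $\lambda=(\mu_2,\mu_2,\dots,\mu_m,\mu_m,\mu_1)\in\mathbb R^k$.

a) Let $\zeta$ be the vector of zeros of $T$. Apply (F1) with nodes $(\lambda,\mu_1)$ and points $(\zeta,y)$, and expand along the last row. This shows that

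$$g(y)=\frac{T(y)\,\mathcal H_{k+1}(\lambda,\mu_1;\zeta,y)}{k!\,\mathcal H_k(\lambda;\zeta)}$$

equals $e_{k+1}(y)$ plus a combination of $e_1,\dots,e_k$. The function $ye^{\mu_1y}$ occurs only in $e_{k+1}$, with coefficient $1/D$. So $u=De^{-\mu_1^2/2}\phi g$ lies in $U_0$ and has $\alpha_1'=1$. Lemma A.1 gives the bound.

b) Let $\mathbf y=(y_0,\dots,y_k)$ be the alternation points, and put $w_i=1/\prod_{l\ne i}(y_i-y_l)$. Since $\sum_iw_iT(y_i)=1$ and the $w_i$ alternate in sign, $\sum_i|w_i|e^{Q(y_i)}=1/t_k$. Put

$$\tilde w_i=w_i\,\mathcal H_k(\lambda;\mathbf y^{(i)})/\mathcal H_{k+1}(\lambda,\mu_1;\mathbf y).$$

By Lemma A.1, $\sum_i|\tilde w_i|e^{Q(y_i)}\le e^{CB\sqrt k}/t_k$. Expand the determinant with columns $e_1,\dots,e_k,e^{\mu y}$ along its last column. By (F1),

$$\sum_i\tilde w_ie^{\mu y_i}=(\mu-\mu_1)\,\Pi(\mu)\,\frac{\mathcal H_{k+1}(\lambda,\mu;\mathbf y)}{k!\,\mathcal H_{k+1}(\lambda,\mu_1;\mathbf y)},\qquad\Pi(\mu)=\prod_{l>1}(\mu-\mu_l)^2 .$$

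Fix a $C^1$ density $L$ supported in $[-1,1]$, with moment generating function $\hat L$. For $\xi\in\mathbb R$, define $h$ by

$$h(y)\phi(y)=\frac{k!\,e^{\mu_1^2/2}}{D\hat L(\mu_1)}\sum_i\tilde w_i\{(1+\xi\mu_1)L+\xi L'\}(y-y_i).$$

Then

$$\bar h(\mu)=(\mu-\mu_1)\,\Pi(\mu)\,Z(\mu)\,\{1-\xi(\mu-\mu_1)\},$$

where $Z(\mu)$ is proportional to $e^{-\mu^2/2}\hat L(\mu)\mathcal H_{k+1}(\lambda,\mu;\mathbf y)$ and $Z(\mu_1)=1/D$. So $Z>0$, and $|Z'/Z|\le B+C\sqrt k$ on $[-B,B]$. The first two equations in (A.2) hold for every $\xi$.

For $l>1$, $\bar h''(\mu_l)$ is a positive multiple of $1/(\mu_l-\mu_1)-\xi$. Also $\bar h''(\mu_1)$ is a positive multiple of $(\log\Pi Z)'(\mu_1)-\xi$. The multipliers do not depend on $\xi$. The third equation therefore holds when $\xi$ is a certain weighted average of these $m$ numbers, and then $|\xi|\le2m/d+B+C\sqrt k$. If that equation is not required, take $\xi=0$. The bound on $h$ follows because $|Q(y)-Q(y_i)|\le C\sqrt k$ for $|y-y_i|\le1$. ∎

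**Proof of Theorem 2.1:** Let $\Gamma$ be as in Lemma A.2 for the means $\nu_l$, and let $B=\max_l|\nu_l|$. By A2, both $\Lambda$ and $1+1/d$ are $e^{o(k)}$. We show that for every $s\in(-\infty,\infty]$,

$$(\sigma\Gamma/\pi_1)^2e^{-o(k)}\le R(r)\le\inf_h\{V(h)+r^2\gamma(h)^2\}\le(\sigma\Gamma/\pi_1)^2e^{o(k)} .$$

The case $s=\infty$ has $r=0$ and gives $V_0$. Dividing by it and using (A.1) then proves the theorem. We use repeatedly that $\phi(y)e^{-B|y|-B^2/2}\le f(y)\le\phi(y)e^{B|y|}$.

*Upper bound.* Put $z=\mathbf v^T\mathbf x$ and fix $\varepsilon\in(0,1)$. By A1, there is a bounded function $\omega(\mathbf x)$, supported on $\{|z|>1-\varepsilon\}$, with $E\{\omega(\mathbf x)\mathbf x\}=\mathbf a$. Let $h_z$ be given by Lemma A.2 b) for the means $z\nu_l$, and put

$$h(\mathbf x,y)=\frac{\sigma\,\omega(\mathbf x)}{\pi_1}\,h_z\Big(\frac{y-\mathbf x^T\beta}\sigma\Big).\tag{A.3}$$

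By (A.2), $E(h\mid\mathbf x)=0$. The derivatives of $E_{\theta'}h$ at $\theta$ vanish, except for that in $\beta_1$, which is $\mathbf a$. So $h$ is an influence function.

Multiplying the means by $z$ multiplies $\Gamma$ by $z^{1-k}$. Since $y^2/4\le Q$ and $y^2/2-Q\le ks$, both $V(h)$ and $r^2\gamma(h)^2$ are at most $(\sigma\Gamma/\pi_1)^2(1-\varepsilon)^{-2k}e^{o(k)}$. Now use (2.1) and let $\varepsilon\to0$.

*Lower bound.* Given $Y\sim\sum_l\pi_lN(\nu_l,1)$, draw $\mathbf x$ from the design and an independent standard normal $Y'$. Then $y=\mathbf x^T\beta+\sigma(zY+\sqrt{1-z^2}\,Y')$ follows (1.1), and contaminated samples are mapped to contaminated samples. Hence $R(r)$ is at least $(\sigma\mathbf a^T\mathbf v)^2$ times the risk for $\nu_1$ in this location mixture.

Take $u$ from Lemma A.2 a). For $|y|\le C\sqrt k$, we have $|u|\le\Gamma^{-1}e^{o(k)}\phi e^Q$. For $|y|>C\sqrt k$, we have $|T(y)|\le(2|y|)^k$. By (A.1), if $C$ is large, this outer range contributes at most $\Gamma^{-2}$ to $\int u^2/f$, and for finite $s$ at most $r\Gamma^{-1}$ to $\int|u|$.

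For finite $s$, let $u_1$ be the restriction of $u$ to $\{|y|\le C\sqrt k,\ y^2\le4ks\}$. For $s=\infty$, let $u_1=u$. Put $u_2=u-u_1$. Then for some $\vartheta=\Gamma^{-1}e^{o(k)}$,

$$\int u_1^2/f\le\vartheta^2,\qquad\int|u_2|\le r\vartheta .$$

Replace each $u_i$ by $u_i-f\int u_i$. The bounds still hold after doubling $\vartheta$. Now $u_1+u_2$ is the derivative of $f$ in a direction that changes $\nu_1$ at the rate $1/\pi_1$.

Let $f_n$ be the mixture reached by a step of length $1/(\vartheta\sqrt n)$ in that direction. If $r>0$, choose densities $g_0,g_1$ with $g_0-g_1=u_2/(r\vartheta)$. This is possible because the right side has integral zero and $L_1$ norm at most 1. Contaminate $f$ by $g_0$ and $f_n$ by $g_1$. The resulting densities differ by $\{u_1/\vartheta+o(1)\}/\sqrt n$, where the remainder tends to zero in $L_2(1/f)$.

Their $\chi^2$ divergence is thus at most $\{1+o(1)\}/n$, and that of the two samples is at most $e-1+o(1)$. Any two densities satisfy $\int\min(P,P')\ge1/\{2(1+\chi^2)\}$. Le Cam's two-point bound therefore gives a risk of at least $1/(8e\pi_1^2\vartheta^2)$. ∎

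**Proof of Corollary 2.1:** Part a) is the case $s=0$, since $V(h)\le\gamma(h)^2$.

For b), take $s>0$. Dropping the positive part in the definition of $J$ shows that $J(s)>\log2-2s$. So $r^2\gamma(h)^2$ is negligible in (2.1), and $V(h)\ge e^{2mJ(s)-o(m)}V_0$. Let $s\downarrow0$.

For c), take $s<1$. Now $V(h)$ is negligible in (2.1), so $\gamma(h)^2\ge e^{4ms}V_0$ for large $m$. Let $s\uparrow1$. The case $s=1$ of Theorem 2.1 gives attainment. ∎

**Proof of Theorem 2.2:** Let $k=2m-1$. Here the constants $C$ and $c_1>0$ do not depend on $\delta$. Let $u_z$ be the divided difference of $\nu\mapsto\phi(y-z\nu)$ at $\nu_1,\nu_1,\dots,\nu_m,\nu_m$. With $z=\delta X$, it is the derivative of the standardized conditional density in a direction that changes $\tau$ at a rate proportional to $\delta$.

Let $f_z$ be the mixture with means $z\nu_l$. For all $z$,

$$\int|u_z|\le C|z|^k,\qquad\int u_z^2/f_z\le Cz^{2k} .$$

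The first bound, and the second for $|z|\le1$, hold because a divided difference is an average of $k$th derivatives divided by $k!$. For $|z|>1$, the inequality $\phi(y-z\nu_l)\le f_z/\pi_l$ bounds the second integral by $Cz^2$.

The second bound gives $V_0\ge c_1\delta^{2-2k}/EX^{2k}$. By the first, a sufficiently small constant multiple of the step $r\delta^{-k}/\sqrt n$ moves the distribution by less than $r/\sqrt n$ in total variation. Contamination can then make the two distributions identical, so $R(r)\ge c_1r^2\delta^{2-2k}$.

For the reverse bounds, let $K\subset\mathbb R\setminus\{0\}$ be a compact set on which $X$ is nondegenerate. Let $b_K$ attain $Z_K=\min_bE\{X^{2k-2}(X-b)^21_K(X)\}$, and put

$$\omega=X^{2k-2}(X-b_K)1_K(X)/Z_K .$$

Then $E\omega=0$ and $E(\omega X)=1$. Use (A.3) with $z=\delta X$ and $\xi=0$. For $0<|z|\le1$, Lemma A.2 gives $|h_z|\le C|z|^{1-k}$. So for small $\delta$,

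$$\gamma(h)\le C_K\delta^{1-k},\qquad V(h)\le C\delta^{2-2k}/Z_K,$$

where $C$ does not depend on $K$. Hence $R(r)$ has exact order $\delta^{2-2k}$, which settles the case $EX^{2k}<\infty$. Moreover $\limsup\delta^{2k-2}V_0\le C/Z_K$.

If $Z_K$ stays bounded as $K$ increases to $\mathbb R\setminus\{0\}$, then so does $b_K$, and Fatou's lemma gives $EX^{2k}<\infty$. So if $EX^{2k}=\infty$, then $\delta^{2k-2}V_0\to0$. ∎

**Proof of Proposition 2.1:** If $\mathbf b^T\Psi_\theta=0$, then $\mathbf b^TS$ is constant in $y$ on an interval, and so vanishes by analyticity. Thus $I_c$ is nonsingular. A rejection rule has $E(h\Psi_\theta)=E(hS)=\nabla\tau$, and the Cauchy–Schwarz inequality gives the bound.

Because of the rounding, it suffices to treat a nonrandom start $\theta_n=\theta+O(n^{-1/2})$ (van der Vaart, 1998, Section 5.7). The density is bounded below on the acceptance set, so $\|\Psi_{\theta_n}\|\le C(1+\|\mathbf x\|)$. Dominated convergence gives $\Psi_{\theta_n}\to\Psi_\theta$ in $L_2$, and

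$$E\Psi_{\theta_n}=E\int\Psi_{\theta_n}(f_\theta-f_{\theta_n})\,dy=-I_c(\theta_n-\theta)+o(n^{-1/2}).$$

Therefore $n^{-1}\sum\Psi_i=n^{-1}\sum\Psi_\theta(\mathbf x_i,y_i)-I_c(\theta_n-\theta)+o_p(n^{-1/2})$, and $n^{-1}\sum\Psi_i\Psi_i^T\to I_c$ in probability. Substituting in the update step completes the proof. ∎

**Proof of Theorem 2.3:** Each slope score is a centered covariate times a function of $y-\mathbf x^T\beta$. The other scores and the acceptance set depend only on $y-\mathbf x^T\beta$. Hence $I$ and $I_c$ are block diagonal, and we may work in the location mixture with $\mu_l=\delta\nu_l$ and $\sigma=1$.

Let $A$ be the acceptance set and $\ell(u)=\alpha_1'/\pi_1$. Since $\ell(f)=0$,

$$\nabla\tau^TI_c^{-1}\nabla\tau=\sup_u\ \ell(u)^2\Big/\int_Au^2/f,$$

where $u$ ranges over $U_0$ or $U$. Replacing $A$ by $\mathbb R$ gives $V_0$.

Let $u_0,\dots,u_{2m-1}$ be the successive divided differences of $\mu\mapsto\phi(y-\mu)$ at $\mu_2,\mu_2,\dots,\mu_m,\mu_m,\mu_1,\mu_1$. They span $U_0$. Let $u_{2m}$ be the average over $l$, with weights proportional to $\pi_lD_l$, of the divided differences obtained by appending the node $\mu_l$. Its second derivative terms are proportional to $\sum_l\pi_l\ddot\phi_l$, so it completes a basis of $U$.

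The functional $\ell$ vanishes on $u_0,\dots,u_{2m-2}$ but not on $u_{2m-1}$. Reading off the coefficient of $\dot\phi_1$ gives

$$\frac{\ell(u_{2m})}{\ell(u_{2m-1})}=\frac1{\delta\sum_l\pi_lD_l}\sum_{l>1}\frac{\pi_lD_l-2\pi_1D_1}{\nu_1-\nu_l},$$

which diverges under A3. In either case, a multiple of $\ell$ converges to the coordinate of $u_k$.

As $\delta\to0$, $u_l\to\phi\,\mathrm{He}_l/l!$, where $\mathrm{He}_l$ is the monic Hermite polynomial. By dominated convergence, both Gram matrices have positive definite limits. The efficiency therefore tends to the ratio of $\min\int_{-c}^cq^2\phi$ to $\min\int q^2\phi=k!$, over monic $q$ of degree $k$.

Each minimum is a ratio of consecutive Hankel determinants. By Andréief's identity, $G_N(c)$ is the $N\times N$ Hankel determinant of $\phi$ on $[-c,c]$ divided by that on $\mathbb R$. This gives (2.2). ∎

**Lemma A.3.** *If $\mu_1,\dots,\mu_m\le0$, then every $u\in U$ satisfies*

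$$\int_c^\infty\frac{u^2}{\phi(y_+)}\,dy\le\eta_{2m+1}(c)\int_{-\infty}^\infty\frac{u^2}{\phi(y_+)}\,dy .$$

**Proof:** Let $N=2m+1$ and $u=\phi g$, so that the integrand is $g^2w$. The space of such $g$ is spanned by the functions $e^{\mu_ly}$ and $ye^{\mu_ly}$, together with one positive combination of the $y^2e^{\mu_ly}$.

By (F1) and linearity in the last column, the determinant of any basis at $\mathbf y\in\mathbb R^N$ is a constant times $\Delta(\mathbf y)\mathcal G(\mathbf y)$. Here $\mathcal G$ is a positive combination of the functions $\mathcal H_N(\mu_1,\mu_1,\dots,\mu_m,\mu_m,\mu_l;\mathbf y)$. Since all the nodes are nonpositive, $\mathcal G$ is nonincreasing in each coordinate.

Choose a basis $g_1,\dots,g_N$ that is orthonormal for $w$ on $\mathbb R$ and orthogonal on $(c,\infty)$, and put $\varrho_l=\int_c^\infty g_l^2w$. Let $P$ have density proportional to $\prod_{i<l}(y_l-y_i)_+^2\prod_iw(y_i)$. This density satisfies the condition of (F3), because $t_+^2$ is log-concave. Andréief's identity and (F3) give

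$$\prod_l(1-\varrho_l)=\frac{E_P[\mathcal G^2\,1\{\max_iy_i\le c\}]}{E_P\,\mathcal G^2}\ge P(\max_iy_i\le c)\ge1-\eta_N(c).$$

The last step holds because $\eta_N(c)$ is the expected number of coordinates above $c$ under $P$. Hence $\max_l\varrho_l\le\eta_N(c)$. ∎

**Proof of Theorem 2.4:** a) Put $\eta=\eta_{2m+1}(c)$ and $\pi_*=\min_j\pi_j$. Condition on $\mathbf x$, scale by $\sigma$, and merge coinciding means. It suffices to prove that

$$\int_{A^c}u^2/f\le\frac{8m\eta}{\pi_*}\,\|u\|^2\quad\text{for }u\in U,\qquad\text{where }\|u\|^2=\int u^2/f.\tag{A.4}$$

Indeed, $\mathbf b^T\Psi_\theta=1_Au/f$, where $u/f$ is $\mathbf b^TS$ minus a constant. So $u\in U$ and $\|u\|^2\ge E\{(\mathbf b^TS)^2\mid\mathbf x\}$, and averaging over $\mathbf x$ gives a).

Shift the largest mean to 0. Then $f\le\phi(y_+)$ everywhere and $f\ge\pi_*\phi(y_+)$ for $y\ge0$. By Lemma A.3, the right unbounded part of $A^c$ contributes at most $\eta\|u\|^2/\pi_*$. The same holds on the left.

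Now consider consecutive means $\mu_-<\mu_+$ with $\mu_+-\mu_->2c$. We may assume $\eta\le1/16$, since otherwise (A.4) is trivial for $m\ge2$. Write $u=u_-+u_+$, collecting the components on each side of the gap. Put

$$f_-=\phi\{(y-\mu_-)_+\},\qquad f_+=\phi\{(\mu_+-y)_+\},\qquad n_\pm^2=\int u_\pm^2/f_\pm .$$

By symmetry, assume $n_-\ge n_+$. On $(-\infty,\mu_-+c]$ we have $f\le f_-$ and $f_+\le f_-$. Lemma A.3, applied to each side, and the triangle inequality give

$$\|u\|\ge\sqrt{1-\eta}\;n_--\sqrt\eta\;n_+\ge n_-/\sqrt2 .$$

On $(\mu_-+c,\mu_+-c)$ we have $f\ge\pi_*\max(f_-,f_+)$. This interval therefore contributes at most $\eta(n_-+n_+)^2/\pi_*\le8\eta\|u\|^2/\pi_*$. There are at most $m-1$ such intervals, which proves (A.4).

b) The weight $w(y)$ is proportional to $\exp\{-2NW(y/\sqrt N)\}$, where $W(t)=t^2/4$ for $t\ge0$ and $W(t)=t^2/2$ for $t<0$. The functional $F$ is concave in $(t_0,\rho)$. With $t_0=\rho\cos\varphi_0$ and $z=\pi+\varphi_0$, its two stationarity equations are

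$$z\cos\varphi_0=\sin\varphi_0,\qquad\rho^2z\sin^2\varphi_0=4\pi .$$

Hence $z=z_0$, and the right endpoint of $K_{\mathbb R}$ is $\rho(1+\cos\varphi_0)=\kappa/\sqrt2$. By (F2), $\eta_{2m+1}(c)$ is exponentially small in $m$ when $c\ge(\kappa+\varepsilon)\sqrt m$. Now apply a).

c) We have $\mathbf b^TI_c\mathbf b=E\min_a\int_A(\mathbf b^TS-a)^2f_\theta\,dy$, which increases with $c$. So take $c=(\kappa-\varepsilon)\sqrt m$. Let $m'=\lceil m^{2/3}\rceil$ and $k=2(m-m')-1$.

Use parallel hyperplanes with equal proportions and $\sigma=1$. Place $m'$ intercepts at $-1,\dots,-m'$, and let the others merge at 0. The limiting density $f_0$ satisfies

- $f_0\le\phi(y_+)$ everywhere;
- $f_0\ge\phi(y_+)/(2m)$ for $y\ge-m'$;
- $f_0\ge\phi/2$ everywhere.

The limiting acceptance set lies in $(-\infty,c]$. As in the proof of Theorem 2.3, for every polynomial $q$ of degree $k$, the function $q\phi$ is a dominated limit of elements of $U_0$.

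Fix $b'$ between $(\kappa-\varepsilon)/\sqrt2$ and $\kappa/\sqrt2$, and put $\Sigma=(-\infty,b']$. Since $K_{\mathbb R}\not\subset\Sigma$, uniqueness in (F2) gives $F_\Sigma<F_{\mathbb R}$. Let $q$ be the monic minimizer of the supremum norm on $\Sigma$, rescaled to the variable $y=\sqrt k\,t$. By (F2), for some $c_2>0$ and large $m$,

$$\int_{-\infty}^cq^2w\le e^{-c_2m}\int q^2w,\qquad\int q^2w\ge k^ke^{-Ck} .$$

The zeros of $q$ are $O(\sqrt k)$, and $m'^2/(k\log k)\to\infty$. So $\int_{y<-m'}q^2\phi\le1$ for large $m$. The three bounds on $f_0$ now show that, once the merging intercepts are close enough, some $u\in U_0$ has

$$\int_Au^2/f\le e^{-c_2m/2}\|u\|^2 .$$

The Cauchy–Schwarz inequality on $A$ and on $A^c$ gives $(\int u)^2=o(\|u\|^2)$, because $P(A^c)\to0$. Let $\mathbf b$ be the direction with derivative $u-f\int u$. Then $\mathbf b^TI\mathbf b=\{1-o(1)\}\|u\|^2$ and $\mathbf b^TI_c\mathbf b\le\int_Au^2/f$. ∎

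**Proof of Proposition 2.2:** Consider the polynomials $q=y^{m-2}P$ with $\deg P\le m+1$. Expansion in Legendre polynomials gives $\sup_{|y|\le c}|P|\le C^m\|P\|_{L_2[\sqrt m,2\sqrt m]}$. Hence

$$\int_{-c}^cq^2\phi\le(C/m)^m\int q^2\phi .$$

By the convergence in the proof of Theorem 2.3, for small $\delta$ there is an $(m+2)$-dimensional subspace of $U_0$ on which $\int_Au^2/f\le(C/m)^m\|u\|^2$, with a larger $C$. Choose $u\ne0$ in it with $\int u=0$ and $\int_{A^c}up_j=0$ for $j=1,\dots,m$.

Outside $A$, every linear combination $g$ of the estimating functions is a combination of $p_1,\dots,p_m$. So the covariance of $g$ with the score $u/f$ comes from $A$ alone. Its square is at most $Eg^2\int_Au^2/f$, which proves the claim. ∎
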